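\documentclass[12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA}{Theorem A}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{case}{Case}
\numberwithin{equation}{section}
\newcommand{\pa}{\mathbf{a}}
\newcommand{\pb}{\mathbf{b}}
\newcommand{\pc}{\mathbf{c}}
\newcommand{\pf}{\mathbf{f}}

\begin{document}
\title{Limits of epistemic fair division of independence structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that the admissible bundles of goods form an \emph{independence structure}, and that every subset of the goods that can be divided among some number of agents can also be divided among them without envy up to one good (EF1), whenever they share an additive valuation. Anholcer, Bartkowiak, Bosek, and Grytczuk proved that agents with different additive valuations then have an \emph{epistemic} EF1 allocation. Must they also have an EF1 allocation?

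For two agents they do. We show that for three agents the envy may be as large as possible, up to a constant factor. We construct structures on $m$ goods that satisfy the above hypothesis, together with three binary additive valuations, such that in every complete feasible allocation some agent envies another by $\Omega(m)$ goods. These structures arise from partition matroids by deleting some bases.

We also determine what the same hypothesis yields for monotone \emph{submodular} valuations. The epistemic guarantee survives with a factor $1/2$, up to the value of the best single good. No larger factor is possible, even for two agents with a common matroid rank valuation.
\end{abstract}
\maketitle

\section{Introduction}

When indivisible goods are distributed among agents, some envy is usually unavoidable. The standard requirement is therefore envy-freeness up to one good (EF1), which can always be met if valuations are monotone and all bundles are allowed \cite{Budish,Lipton}. Much less is known when all goods must be allocated and each bundle must satisfy a feasibility constraint; see the survey \cite{Suksompong}.

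For matroid constraints, our understanding depends strongly on whether the agents agree on the values of the goods. For a common additive valuation, B\'erczi, Liu, Reis, and Tarnawski \cite{BLRT}, building on work of Akrami, Liu, Raj, and V\'egh \cite{ALRV}, proved that a feasible EF1 allocation exists whenever any feasible allocation does. For different additive valuations, the same is known for partition matroids \cite{BB}, for transversal matroids, and for laminar matroids with three agents \cite{CS}. To our knowledge, the general case is open.

It is thus natural to look for a general principle that transfers fairness from common valuations to different ones. For two agents, cut-and-choose is such a principle \cite{DFS}. For any number of agents, Anholcer, Bartkowiak, Bosek, and Grytczuk \cite{ABBG} found one that needs no matroid axioms. If an independence structure and all its restrictions admit EF1 partitions for common additive valuations, then different additive valuations admit an \emph{epistemic} EF1 allocation. Here each agent may rearrange the goods of the others before making her comparisons. This idea goes back to Aziz et al.\ \cite{Aziz} and was developed for EFX in \cite{AR,Caragiannis}.

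In this paper we ask how far this transfer principle can be improved. Familiar obstructions to constrained EF1, such as the conflict graphs of Hummel and Hetland \cite{HH}, do not answer the question. They already fail for a common valuation, so they violate the hypothesis. A relevant example must allow any collection of bundles to be rebalanced according to any additive valuation, and yet no sequence of such rebalancings may lead to a fair allocation. We are not aware of an earlier example of this kind.

Our contributions are the following. Theorem~\ref{thm:main} shows that the word ``epistemic'' cannot be removed: for three agents with binary additive valuations, the hypothesis is compatible with envy linear in the number of goods. Consequently, an extension of the theorem of \cite{BLRT} to different valuations has to use more about matroids than that theorem and closure under restriction. Theorem~\ref{thm:sub} shows that additivity cannot be removed either, and that the exact price of passing to submodular valuations is a factor $1/2$, up to the value of the best single good.

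\section{The setting and the results}

We follow the terminology of \cite{ABBG}. An \emph{independence structure} $M=(E,\mathcal I)$ consists of a finite set $E$ of goods and a family $\mathcal I$ of \emph{independent} sets that is closed under taking subsets. Its \emph{restriction} $M|_S$ consists of the independent subsets of $S\subseteq E$. A \emph{feasible allocation} to $n$ agents is an ordered partition $(X_1,\ldots,X_n)$ of the whole set $E$ into independent, possibly empty, sets. The least $n$ for which one exists is denoted by $\chi(M)$.

All valuations are monotone and vanish on the empty set. An additive valuation is \emph{binary} if every good has value $0$ or $1$. A valuation $v$ is \emph{submodular} if $v(X\cup Y)+v(X\cap Y)\leqslant v(X)+v(Y)$ for all $X,Y$. An allocation is \emph{$\alpha$-EF$k$} if for all agents $i,j$ there is a set $Z$ of at most $k$ goods such that
\[
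v_i(X_i)\geqslant \alpha\, v_i(X_j\setminus Z).
\]
For $\alpha=1$ we write EF$k$. A feasible allocation is \emph{epistemic EF1} if, for every agent $i$, there is a feasible allocation in which she has the same bundle and her own EF1 inequalities hold.

A class $\mathcal M$ of structures is \emph{hereditary} if it is closed under restrictions. It has the \emph{EF1 property} if, for every $M\in\mathcal M$ and every $q\geqslant\chi(M)$, any $q$ agents with a common additive valuation have a feasible EF1 allocation. The transfer principle reads as follows.

\begin{theoremA}[\cite{ABBG}]
If $M$ belongs to a hereditary class with the EF1 property, then any $n\geqslant\chi(M)$ agents with additive valuations have a feasible epistemic EF1 allocation.
\end{theoremA}

For $n=2$, epistemic EF1 is the same as EF1. Our main result shows that the two notions separate as soon as a third agent appears.

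\begin{theorem}\label{thm:main}
There is a hereditary class $\mathcal M$ with the EF1 property for which the following holds. For infinitely many $m$, there are a structure $M\in\mathcal M$ on $m$ goods, with $\chi(M)=3$, and binary additive valuations $v_1,v_2,v_3$ such that every feasible allocation $(X_1,X_2,X_3)$ satisfies
\[
\max_{i,j}\bigl(v_i(X_j)-v_i(X_i)\bigr)>\frac{m}{7000}.
\]
\end{theorem}

Thus no feasible allocation is EF$k$ for any $k\leqslant m/7000$. The order of magnitude is optimal, since every allocation is EF$m$. All bundles in these allocations will have size $m/3$, so we also get a multiplicative bound. For a pair $i,j$ attaining the maximum and $|Z|\leqslant m/14000$, we have
\[
v_i(X_i)<v_i(X_j\setminus Z)-\frac m{14000}\leqslant\Bigl(1-\frac3{14000}\Bigr)v_i(X_j\setminus Z).
\]
Hence even $0.9998$-EF$k$ cannot be guaranteed for any fixed $k$. We have not optimized the constants.

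Our second result concerns the valuations allowed in Theorem~A. The EF1 property still refers to additive valuations only.

\begin{theorem}\label{thm:sub}
\leavevmode
\begin{enumerate}
\item[(a)] Let $M$ belong to a hereditary class with the EF1 property. Let $n\geqslant\chi(M)$ agents have submodular valuations $v_i$, and put $\mu_i=\max_{g\in E}v_i(\{g\})$. Then there is a feasible allocation $(X_1,\ldots,X_n)$ such that, for every $i$, some feasible allocation $(Y_1,\ldots,Y_n)$ with $Y_i=X_i$ satisfies
\[
v_i(X_i)\geqslant\tfrac12\bigl(v_i(Y_j)-\mu_i\bigr)\qquad\text{for all }j.
\]
\item[(b)] There is a hereditary class with the EF1 property that contains, for all $\alpha>1/2$ and $k\geqslant0$, a structure $M$ with $\chi(M)=2$ and the following property. For some matroid rank function $v$, the two bundles of every feasible allocation to two agents can be named $X,Y$ so that $v(X)<\alpha(v(Y)-k)$.
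\end{enumerate}
\end{theorem}

A matroid rank function is submodular and gives each good value at most $1$. With two agents there is nothing to rearrange. Therefore (b) shows that the factor $1/2$ in (a) is best possible.

\section{Proof of Theorem \ref{thm:main}}

In a \emph{partition matroid} the goods are divided into \emph{categories} $K$, each with a \emph{capacity} $r_K$. A set is independent if it has at most $r_K$ goods in each category, and it is a \emph{basis} if it has exactly $r_K$. Deleting some bases from the family of independent sets leaves an independence structure. Both of our examples have this form, and the first lemma says what has to be checked.

\begin{lemma}\label{lem:reduction}
Let $M$ be obtained by deleting bases from a partition matroid in which $|K|=nr_K$ for every category $K$, and some capacity exceeds $n$. Suppose that, for each $2\leqslant q\leqslant n$ and each common additive valuation, every set with exactly $qr_K$ goods in each category has an EF1 partition into $q$ independent sets of $M$. Then the restrictions of $M$ form a hereditary class with the EF1 property.
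\end{lemma}

\begin{proof}
Let $S\subseteq E$ and $q\geqslant\chi(M|_S)$. There is nothing to prove for $q\leqslant1$. If $2\leqslant q\leqslant n$, then $|S\cap K|\leqslant qr_K$ for all $K$. Extend $S$ so that equality holds everywhere, give the added goods value zero, and apply the assumption. Removing the added goods preserves independence and EF1.

For $q>n$ we use the theorem of Biswas and Barman \cite{BB}: agents with additive valuations have a feasible EF1 allocation under a partition matroid whenever they have any feasible allocation. Apply it to $S$ with capacities $\lceil nr_K/q\rceil$. These are at most $r_K$, and strictly less when $r_K>n$. The resulting bundles are independent in the original matroid and are not bases, so they are independent in $M$.
\end{proof}

The plan is as follows. We record the composition of a bundle by four numbers, called its profile. We first show that, once one bundle is fixed, the remaining goods can be split along a curve that exchanges the other two bundles and stays away from a certain set of nearly envy-free configurations. Every additive valuation is balanced somewhere on this curve. We then add goods that forbid the nearly envy-free configurations by a parity condition. This condition can be met whenever it concerns only one of the two bundles being rebalanced, and that will be the case along the curve.

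\subsection*{Profiles}
A \emph{profile} is a real vector $(x_1,x_2,x_3,y)$ with
\[
x_1,x_2,x_3\geqslant0,\qquad x_1+x_2+x_3=300,\qquad |y|\leqslant1000.
\]
Distances are measured in the maximum norm. The \emph{worth} of a profile to agent $i\in\{1,2,3\}$ is $\varphi_i=y-x_i$. Three profiles are \emph{complementary} if their sum is $(300,300,300,0)$. An agent \emph{accepts} a member of such a triple if no other member is worth at least $2$ more to her. The triple is \emph{blocked} if its members cannot be assigned bijectively to agents who accept them.

Let $\Gamma$ be the set of profiles satisfying at least one of the following conditions:
\begin{itemize}
\item $|y|\geqslant200$;
\item one of $x_1,x_2,x_3$ is at least $124$, and the other two are at most $100$.
\end{itemize}
The following lemma is the key to the construction.

\begin{lemma}\label{lem:curve}
For every profile $\pc$ there are continuous maps $\pa,\pb\colon[0,1]\to\Gamma$, with $\pa(1)=\pb(0)$, such that for every $t$:
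\begin{enumerate}
\item[(i)] the profiles $\pa(t),\pb(t),\pc$ are complementary;
\item[(ii)] the distance between $\pa(t)$ and $\pb(t)$ is at least $48$;
\item[(iii)] if $\pc$ is within distance $1$ of $\Gamma$, then the triple $\pa(t),\pb(t),\pc$ is blocked.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pc=(x_1,x_2,x_3,y)$. By symmetry, assume that $x_1\geqslant x_2\geqslant x_3$. Put
\[
e=x_1-x_2,\qquad d=x_2-x_3,\qquad h_i=\tfrac32(y+100-x_i).
\]
Then $e+2d+3x_3=300$, $h_2=h_1+\frac32e$, and $h_3=h_2+\frac32d$. Call $\pc$ \emph{special} if
\[
x_1\geqslant123,\qquad x_2\leqslant101,\qquad h_2<27+e/6.
\]
If $\pc$ is special, put $\lambda=\max(0,x_2-100)\leqslant1$ and
\[
a=(x_2-\lambda,\ 300-x_2,\ \lambda),\qquad b=(x_3+\lambda,\ 0,\ 300-x_3-\lambda).
\]
Note that $x_3\leqslant(300-123)/2<99$ in this case. If $\pc$ is not special, put
\[
a=\Bigl(100-\frac e3,\ 124+\frac e3,\ 76\Bigr),\qquad
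b=\Bigl(100-\frac{e+d}3,\ 76-\frac d3,\ 124+\frac{e+2d}3\Bigr).
\]
In both cases $a$ and $b$ are nonnegative, each has coordinate sum $300$, and $a_i+b_i+x_i=300$. Moreover, $a_2,b_3\geqslant124$, the other four coordinates are at most $100$, and $a_2-b_2\geqslant48$.

Let $T=200$ if $|y|\geqslant800$, and $T=600$ otherwise. Then both numbers $-y/2\pm T$ have absolute value between $200$ and $1000$. The curve consists of two segments. On the first one,
\[
\pa=(a,-y/2+\theta),\qquad \pb=(b,-y/2-\theta),
\]
where $\theta$ runs from $-T$ to $T$. On the second one, the last coordinates stay fixed, while the first three coordinates of $\pa$ move linearly from $a$ to $b$, and those of $\pb$ from $b$ to $a$. All these profiles lie in $\Gamma$, we have $\pa(1)=\pb(0)$, and (i) and (ii) hold.

On the second segment $\varphi_i(\pa)-\varphi_i(\pb)\geqslant2T-300\geqslant100$ for every $i$, so nobody accepts $\pb$. It remains to prove (iii) on the first segment. Put $z_i=(\varphi_i(\pa)-\varphi_i(\pb))/2$. Up to a common additive constant, the worths of $\pa,\pb,\pc$ to agent $i$ are $z_i,-z_i,h_i$. Hence she accepts
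\begin{equation}\label{eq:accept}
\begin{aligned}
\pa&\quad\text{only if}\quad z_i>-1\ \text{ and }\ z_i>h_i-2,\\
\pb&\quad\text{only if}\quad z_i<1\ \text{ and }\ z_i<2-h_i,\\
\pc&\quad\text{only if}\quad |z_i|<h_i+2.
\end{aligned}
\end{equation}
Since $z_i=\theta+150-x_i/2-a_i$, we can write $z_2=z_1-\sigma$ and $z_3=z_1+\sigma'$, where
\[
\sigma=a_2-a_1-\frac e2,\qquad \sigma'=a_1-a_3+\frac{e+d}2.
\]
Assume that $\pc$ is within distance $1$ of $\Gamma$. We distinguish three cases.

\begin{case}
The profile $\pc$ is special.
\end{case}
Here $\sigma=e/2+x_3+\lambda$ and $\sigma'=e/2+x_3+\frac32d-2\lambda$. We have $e+x_3=300-2x_2\geqslant98$. This gives $\sigma,\sigma'\geqslant47$ and $e/3+x_3>32$, so that $h_2<27+e/6<e/2+x_3-5$. It follows that
\[
h_2\leqslant\sigma-3,\qquad h_3\leqslant\sigma'-3.
\]
Also $e\geqslant22$, so $h_1<27-\frac43e<-2$, and agent $1$ does not accept $\pc$. If she accepts $\pa$, then $z_3>\sigma'-1\geqslant\max(1,h_3+2)$, and agent $3$ accepts only $\pa$. If she accepts $\pb$, then $-z_2>\sigma-1\geqslant\max(1,h_2+2)$, and agent $2$ accepts only $\pb$. Thus the triple is blocked.

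\begin{case}
$h_2\geqslant27+e/6$.
\end{case}
Here $\sigma=24+e/6$ and $\sigma'=\sigma+d/2$, so
\[
h_2\geqslant\sigma+3,\qquad h_3\geqslant\sigma'+3.
\]
By \eqref{eq:accept}, neither of the agents $2,3$ accepts $\pb$ when $z_1\geqslant-1$, and neither accepts $\pa$ when $z_1\leqslant1$. So for $|z_1|\leqslant1$ both accept only $\pc$. For $z_1>1$ nobody accepts $\pb$, and for $z_1<-1$ nobody accepts $\pa$.

\begin{case}
The profile $\pc$ is not special and $h_2<27+e/6$.
\end{case}
Then $x_1<123$ or $x_2>101$. Since $\pc$ is within distance $1$ of $\Gamma$, we must have $|y|\geqslant199$. If $y\geqslant199$, then $x_2\leqslant150$ gives $h_2>77\geqslant27+e/6$, a contradiction. Hence $y\leqslant-199$, all $h_i$ are less than $-2$, and nobody accepts $\pc$.
\end{proof}

\noindent\textbf{EXAMPLE (a special profile).}
For $\pc=(124,100,76,20)$ we get $a=(100,200,0)$ and $b=(76,0,224)$. The worths on the first segment are
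\[
\begin{array}{c|ccc}
&\pa&\pb&\pc\\ \hline
\varphi_1&\theta-110&-\theta-86&-104\\
\varphi_2&\theta-210&-\theta-10&-80\\
\varphi_3&\theta-10&-\theta-234&-56
\end{array}
\]
Agent $1$ never accepts $\pc$. For $\theta\leqslant12$ she competes with agent $2$ for $\pb$, and for $\theta\geqslant12$ with agent $3$ for $\pa$.

\subsection*{The structure}
Let $\mathcal T$ be the set of complementary triples $f=(\pf_1,\pf_2,\pf_3)$ such that each $\pf_i$ is within distance $1/2$ of $\Gamma$ and
\[
\varphi_i(\pf_i)\geqslant\varphi_i(\pf_j)-1\qquad\text{for all }i,j.
\]
Put $\rho=1/20$. Since $\mathcal T$ is bounded, there is a finite set $F\subseteq\mathcal T$ such that every triple of $\mathcal T$ is within distance $\rho$ of a triple of $F$, member by member. Fix such a set $F$, and let $L\geqslant\max(260,2|F|)$ be an integer.

Let $N$ be the partition matroid with the following categories:
\begin{itemize}
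\item $K_1=G_1\cup G_2\cup G_3$, where $|G_1|=|G_2|=|G_3|=300L$, with capacity $300L$;
\item $K_2=G_4\cup G_5$, where $|G_4|=|G_5|=3000L$, with capacity $2000L$;
\item for each $f\in F$, ten categories called the \emph{blocks of $f$}. Each block has capacity $5$ and consists of $15$ goods, $7$ of which are \emph{marked}.
\end{itemize}
The sets $G_j$ are pairwise disjoint, and the number of goods is $m=6900L+150|F|\leqslant7000L$. The profile of a basis $X$ is given by
\[
x_i=\frac{|X\cap G_i|}L\quad(i=1,2,3),\qquad y=\frac{|X\cap G_4|}L-1000.
\]
Three bases partitioning $E$ have complementary profiles. Agent $i$ assigns value $1$ to the goods of $(K_1\setminus G_i)\cup G_4$ and value $0$ to all others. Thus a basis whose profile has worth $\varphi_i$ has value $L(1300+\varphi_i)$ for her.

Call a basis $X$ \emph{allowed} if it satisfies the following two conditions:
\begin{enumerate}
\item[(A1)] its profile is within distance $1/2$ of $\Gamma$;
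\item[(A2)] for each $f\in F$ having a member within distance $\rho$ of this profile, there are at most three blocks of $f$ in which $X$ has an odd number of marked goods.
\end{enumerate}
Let $M_L$ be obtained from $N$ by deleting all bases that are not allowed.

\begin{lemma}\label{lem:envy}
In every feasible allocation $(X_1,X_2,X_3)$ of $M_L$ there are $i,j$ with $v_i(X_j)-v_i(X_i)>L$.
\end{lemma}

\begin{proof}
The size of each category is three times its capacity, so all three bundles are allowed bases. If the assertion fails, their profiles form a triple of $\mathcal T$, which is within distance $\rho$ of some $f\in F$. Condition (A2) for this $f$ applies to all three bundles. Hence in one of the ten blocks of $f$, each bundle has an even number of marked goods. But that block has $7$ marked goods.
\end{proof}

\subsection*{Rebalancing}
We now verify the EF1 property. The next lemma shows that a parity condition imposed on one of two bundles costs nothing on average.

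\begin{lemma}\label{lem:parity}
Let $Z$ consist of ten goods of a block. There is a random $5$-element subset of $Z$ that always has an even number of marked goods and contains each good of $Z$ with probability $1/2$.
\end{lemma}

\begin{proof}
The number $s$ of marked goods in $Z$ satisfies $2\leqslant s\leqslant7$. Choose a random number $J$ with mean $s/2$, taking values in $\{0,2\}$ if $s\leqslant4$, and in $\{2,4\}$ if $s\geqslant5$. Then $J\leqslant s$ and $5-J\leqslant10-s$. Select $J$ marked and $5-J$ unmarked goods uniformly at random.
\end{proof}

\begin{lemma}\label{lem:split}
Let $C$ be any basis of $N$, allowed or not, and let $S=E\setminus C$. Let $w$ be an additive valuation in which every good has value at most $\tau$, and let $g,g'\in S$ be distinct goods of value exactly $\tau$. Then $S$ has a partition into allowed bases $A\ni g$ and $B\ni g'$ such that $|w(A)-w(B)|\leqslant\tau$.
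\end{lemma}

\begin{proof}
Choose distinct goods $\bar g,\bar g'\in S\setminus\{g,g'\}$ from the categories of $g$ and $g'$, respectively, and let $D=\{g,g',\bar g,\bar g'\}$. We put $g,\bar g'$ in $A$ and $g',\bar g$ in $B$. These four goods contribute $w(\bar g')-w(\bar g)\in[-\tau,\tau]$ to $w(A)-w(B)$.

Let $R$ be the part of $S\setminus D$ lying in $K_1\cup K_2$, and let $R'$ be the part lying in the blocks. A \emph{half} of one of these sets is a subset containing exactly half of its goods in each category. Any halves $P$ of $R$ and $Q$ of $R'$ determine two bases
\[
A=\{g,\bar g'\}\cup P\cup Q,\qquad B=S\setminus A,
\]
whose profiles do not depend on $Q$. Write $\Delta(P)=w(P)-w(R\setminus P)$ and $\Delta(Q)=w(Q)-w(R'\setminus Q)$. A \emph{swap} replaces one good of a half by another good of the same category. It changes $\Delta$ by at most $2\tau$.

\medskip\noindent\textbf{Following the curve.}
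Let $\pc$ be the profile of $C$, and take the curve from Lemma~\ref{lem:curve}. For $\pa(t)=(x_1,x_2,x_3,y)$, put
\[
(n_1(t),\ldots,n_5(t))=L\cdot(x_1,\ x_2,\ x_3,\ 1000+y,\ 1000-y).
\]
Since $\pb(t)$ is a profile and $\pa(1)=\pb(0)$, we have $0\leqslant n_j(t)\leqslant|S\cap G_j|$ and $n_j(0)+n_j(1)=|S\cap G_j|$.

For each $t$ there is a half $P(t)$ of $R$ with $\bigl||P(t)\cap G_j|-n_j(t)\bigr|\leqslant7$ for all $j$. Indeed, round the numbers $n_j(t)$ up or down, preserving their sums in $K_1$ and in $K_2$, and choose that many goods from each $S\cap G_j$. Discard the at most four chosen goods of $D$, and add or remove at most two goods to obtain a half.

Any half $P$ can be turned into any other half $P'$ by swaps, so that the number of goods from each $G_j$ stays between its initial and final values. To do so, first swap goods of $P\setminus P'$ with goods of $P'\setminus P$ from the same $G_j$ for as long as possible, and then perform the remaining swaps.

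Choose $0=t_0<\cdots<t_s=1$ so that each $n_j$ changes by at most $1$ between consecutive points. Connect in the above way the halves
\[
P(t_0),\ P(t_1),\ \ldots,\ P(t_s),\ R\setminus P(t_0).
\]
Between $P(t_i)$ and $P(t_{i+1})$ the counts are within $8$ of $n_j(t_i)$, and on the last stretch they are within $11$ of $n_j(1)$. The values of $\Delta$ at the two ends are opposite. Hence there are halves $P^-,P^+$, differing by one swap, such that
\[
\Delta(P^-)\leqslant0\leqslant\Delta(P^+),
\]
and a single $t$ for which the counts of both are within $11$ of $n_j(t)$. Fix this $t$. For either half, the profiles of $A$ and $B$ are within distance $13/L\leqslant\rho$ of $\pa(t)$ and $\pb(t)$, respectively. In particular, both bases satisfy (A1).

\medskip\noindent\textbf{Each parity condition concerns at most one bundle.}
We claim that no $f\in F$ has both a member within distance $2\rho$ of $\pa(t)$ and a member within distance $2\rho$ of $\pb(t)$. Suppose that it does. By Lemma~\ref{lem:curve}(ii), these are different members. Both triples are complementary, so the third member of $f$ is within distance $4\rho$ of $\pc$. Thus $\pc$ is within distance $1/2+4\rho<1$ of $\Gamma$, and the triple $\pa(t),\pb(t),\pc$ is blocked.

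On the other hand, give to agent $i$ the profile corresponding to $\pf_i$. Moving a profile by $\varepsilon$ changes its worth by at most $2\varepsilon$. So no agent prefers another profile to her own by more than $1+2(2\rho+4\rho)<2$. This contradiction proves the claim.

Call $A$ \emph{responsible} for $f$ if $\pa(t)$ is within distance $2\rho$ of a member of $f$, and call $B$ responsible otherwise. For both halves $P^-$ and $P^+$, the profile of the other bundle is at distance more than $\rho$ from every member of $f$. Hence (A2) for $f$ needs to be checked only for the responsible bundle.

\medskip\noindent\textbf{Dividing the blocks.}
In each block of $f$ disjoint from $D$, give the responsible bundle a random subset as in Lemma~\ref{lem:parity}. Do this for every $f\in F$. In the at most two blocks meeting $D$, divide the goods of $R'$ evenly and uniformly at random. We obtain a random half $Q$ of $R'$ containing each good with probability $1/2$, so $\Delta(Q)$ has mean zero. Choose possible outcomes $Q^-,Q^+$ with $\Delta(Q^-)\leqslant0\leqslant\Delta(Q^+)$.

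Start from $(P^-,Q^-)$, replace $P^-$ by $P^+$, and then turn $Q^-$ into $Q^+$ by swaps, completing one block before starting the next. At any moment, a responsible bundle can have the wrong parity only in the blocks meeting $D$ and in the block being changed. These are at most three blocks, so $A$ and $B$ are allowed throughout.

The difference $w(A)-w(B)$ is at most $\tau$ at the start and at least $-\tau$ at the end, and each step changes it by at most $2\tau$. The first time it is at least $-\tau$, it lies in $[-\tau,\tau]$.
\end{proof}

We can now finish the proof. Truncation of weights and repeated rebalancing of two bases are used for matroids in \cite{BLRT}, and we borrow both devices.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We check the assumption of Lemma~\ref{lem:reduction} for $M_L$ and $n=3$. Let $q\in\{2,3\}$, let $S$ have exactly $qr_K$ goods in each category, and let $v$ be additive. Let $g_1,\ldots,g_q$ be the $q$ most valuable goods of $S$, in nonincreasing order of value. Put $\tau=v(g_q)$ and $w(g)=\min(v(g),\tau)$.

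It suffices to partition $S$ into allowed bases $X_1,\ldots,X_q$ such that
\begin{equation}\label{eq:balanced}
g_i\in X_i\quad\text{and}\quad |w(X_i)-w(X_j)|\leqslant\tau\qquad\text{for all }i,j.
\end{equation}
Indeed, $v$ and $w$ agree on $S\setminus\{g_1,\ldots,g_q\}$, so \eqref{eq:balanced} gives
\[
v(X_j\setminus\{g_j\})=w(X_j)-\tau\leqslant w(X_i)\leqslant v(X_i).
\]

For $q=2$, such a partition is given by Lemma~\ref{lem:split}. Let $q=3$, so that $S=E$. Take a basis $C$ of $N$ containing $g_1$ and avoiding $g_2,g_3$. Lemma~\ref{lem:split} yields an allowed basis $X_3$ containing $g_3$ and avoiding $g_1,g_2$. A second application, with $C=X_3$, yields a partition of $E$ into allowed bases with $g_i\in X_i$ for all $i$.

Among all such partitions, choose one minimizing $\sum_iw(X_i)^2$. If $|w(X_i)-w(X_j)|>\tau$, then applying Lemma~\ref{lem:split} to $X_i\cup X_j$ and the goods $g_i,g_j$ decreases this sum. Thus \eqref{eq:balanced} holds. In particular $\chi(M_L)=3$, since the capacities exclude fewer parts.

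Let $\mathcal M$ consist of all restrictions of all the structures $M_L$. By Lemma~\ref{lem:reduction}, it is a hereditary class with the EF1 property. The bound on envy follows from Lemma~\ref{lem:envy} and $L\geqslant m/7000$.
\end{proof}

\section{Proof of Theorem \ref{thm:sub}}

We begin with the case of a common valuation.

\begin{lemma}\label{lem:sub}
Let $M$ belong to a hereditary class with the EF1 property, and let $q\geqslant\chi(M)$. Let $v$ be submodular, with $v(\{g\})\leqslant\mu$ for all $g$. Then there is a feasible allocation $(P_1,\ldots,P_q)$ with $v(P_i)\geqslant(v(P_j)-\mu)/2$ for all $i,j$.
\end{lemma}

\begin{proof}
Choose a feasible allocation maximizing the least value of a part and, subject to this, minimizing the number of parts of that value. Let $P_i$ be a part of least value, and suppose that $v(P_i)<(v(P_j)-\mu)/2$. Write $P_j=\{g_1,\ldots,g_s\}$ and define an additive valuation $w$, vanishing outside $P_j$, by
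\[
w(g_t)=v(\{g_1,\ldots,g_t\})-v(\{g_1,\ldots,g_{t-1}\}).
\]
Then $w(P_j)=v(P_j)$, and $w(Z)\leqslant v(Z)$ for every set $Z$, by submodularity and monotonicity. The set $P_i\cup P_j$ has a partition into two independent sets that is EF1 for $w$. Each of them has $w$-value, and hence $v$-value, at least $(v(P_j)-\mu)/2>v(P_i)$. This contradicts the choice of the allocation.
\end{proof}

The passage to different valuations is the matching induction of \cite{AR,ABBG}; see also \cite{AS}. We include it for completeness.

\begin{proof}[Proof of Theorem \ref{thm:sub}(a)]
We keep the numbers $\mu_i$ fixed and use induction on the number of agents, for all restrictions of $M$. The case $n=1$ is trivial. Call a set $X$ \emph{good} for agent $i$ if it is a part of a partition into $n$ independent sets in which every part $P$ satisfies $v_i(X)\geqslant(v_i(P)-\mu_i)/2$.

By Lemma~\ref{lem:sub}, there is a partition all of whose parts are good for agent $n$. Join each part to the agents for whom it is good. There is a nonempty set $U$ of parts that has a perfect matching with the set of all its neighbors. Indeed, if Hall's condition holds, take all parts. Otherwise, a minimal set of parts violating it has at least two elements, and we remove one of them.

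Allocate the parts of $U$ along this matching. If any agents remain, divide the remaining goods among them by induction. Let $i$ be a remaining agent and let $X_i$ be her bundle. Extend the partition witnessing her guarantee by the parts of $U$, and let $X$ be her most valuable part of $U$. If $v_i(X)>v_i(X_i)$, the extended partition shows that $X$ is good for $i$, although $i$ is not a neighbor of $U$. Hence $v_i(X)\leqslant v_i(X_i)$, and the extended partition shows that $X_i$ is good for $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sub}(b)]
Let $\ell,s\geqslant2$. Take $s$ categories, each of capacity $\ell(\ell+1)$. Each category has its own $2\ell$ colors and contains $\ell+1$ goods of each of these colors. Let $v(X)$ be the number of colors occurring in $X$. This is the rank function of a partition matroid.

A set is \emph{narrow} in a category if it meets that category in exactly $\ell+1$ colors, with exactly $\ell$ goods of each. Keep a basis if it or its complement is narrow in all categories but at most one, and delete the other bases. Call the resulting structure $M_{\ell,s}$. Its chromatic number is $2$. The complement of a narrow set contains all $2\ell$ colors of the category. So the bundles of any feasible allocation to two agents can be named $X,Y$ with
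\[
v(X)\leqslant(\ell+1)(s-1)+2\ell,\qquad v(Y)\geqslant2\ell(s-1).
\]
Choose $\ell$ with $(\ell+1)/(2\ell)<\alpha$. Then $v(X)<\alpha(v(Y)-k)$ for all sufficiently large $s$.

It remains to check the assumption of Lemma~\ref{lem:reduction} with $n=2$. Let $w$ be additive. A uniformly random set that is narrow in every category contains each good with probability $1/2$. Hence there are two such sets with $w(X^-)\leqslant w(E)/2\leqslant w(X^+)$. If equality holds for one of them, we are done. Otherwise, turn $X^-$ into $X^+$ by swaps, one category at a time. All intermediate sets and their complements are independent in $M_{\ell,s}$.

We finish with the sign-change argument used in \cite{ABBG} for Hamiltonian matroids. Some two consecutive partitions have the form $(P\cup\{g\},Q\cup\{g'\})$ and $(P\cup\{g'\},Q\cup\{g\})$, where
\[
w(P\cup\{g\})\leqslant w(Q\cup\{g'\}),\qquad w(P\cup\{g'\})\geqslant w(Q\cup\{g\}).
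\]
The first is EF1 if $w(P)\geqslant w(Q)$, and the second is EF1 otherwise. In both cases it suffices to remove $g'$. Thus the restrictions of all the structures $M_{\ell,s}$ form the required class.
\end{proof}

\section{Final remarks}

Theorem~\ref{thm:main} holds for \emph{chores} as well. For a common additive function, the EF1 conditions for goods and for chores coincide, so the hypothesis is unchanged. Give each item $g$ the cost $1-v_i(g)$ for agent $i$. In a feasible allocation of $M_L$ the three bundles have equal sizes, so some agent finds her own bundle more costly than another one by more than $m/7000$.

For goods, the multiplicative bound following Theorem~\ref{thm:main} cannot be lowered to an arbitrarily small constant. This follows by combining cut-and-choose with the Nash welfare argument that gives the factor $1/4$ when goods may be left unallocated \cite{WCN,WLG}.

\begin{proposition}\label{prop:quarter}
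Under the assumptions of Theorem~A, there is a feasible $\frac14$-EF1 allocation.
\end{proposition}

\begin{proof}
Choose a feasible allocation maximizing the number of agents with positive value and, subject to this, the product of the positive values. Suppose that $X_j\neq\emptyset$ and $v_i(X_j\setminus\{g\})>4v_i(X_i)$ for all $g\in X_j$. Partition $X_i\cup X_j$ into two independent sets that are EF1 for $v_i$. Agent $j$ takes the one she prefers and so keeps at least half of her value. The other set $P$ goes to agent $i$ and satisfies, for some good $g$,
\[
2v_i(P)\geqslant v_i\bigl((X_i\cup X_j)\setminus\{g\}\bigr)>4v_i(X_i).
\]
No positive value becomes zero. Hence either the number of positive values or their product increases, a contradiction.
\end{proof}

\begin{problem}
What is the supremum of those $\alpha$ for which the assumptions of Theorem~A guarantee a feasible $\alpha$-EF1 allocation?
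\end{problem}

By Proposition~\ref{prop:quarter} and Theorem~\ref{thm:main}, the answer lies between $1/4$ and $0.9998$.

Finally, the proof of Theorem~\ref{thm:main} is specific to three agents, since in Lemma~\ref{lem:split} the profiles of two bundles determine the third one. This is enough to show that Theorem~A cannot be strengthened to EF$k$ for any fixed $k$, but it leaves open what happens for each larger number of agents.

\begin{problem}
Let $n\geqslant4$ be fixed. Can the assumptions of Theorem~A hold for $n$ agents with binary additive valuations while every feasible allocation has envy linear in the number of goods?
\end{problem}

\end{document}
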